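# Fast Decay in Tree-Structured Multi-Agent MDPs: An Averaged Criterion and the Random-Instance Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward Markov Decision Processes (MDPs) with $n$ agents on a one-directional tree. Qu and Li showed that their algorithm LLPS finds a near-optimal local policy whenever a "fast decaying property" holds. They proved the property under equality constraints and, from simulations with uniformly random parameters, conjectured that it holds far more widely. We prove the conjecture for that random model, on every tree and for all local policies at once. On these instances LLPS finds, in polynomial time and with high probability, a policy whose total loss is inverse polynomial in $n$. With random state-action rewards the policy is exactly optimal. The proof rests on a criterion for arbitrary finite state spaces. Each agent has a memory and each link has a resistance, and decay holds when resistance exceeds memory on average along paths. For example, one link of strength $O(\ell^{-1/2})$ in every $\ell$ suffices, however strong the other links are, and the exponent $1/2$ is sharp.

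## I. Introduction

A multi-agent MDP has a short description, but its state space and its set of local policies are exponentially large in the number of agents. A natural remedy is to evaluate each agent in a small model that ignores distant agents. This is sound when the influence of those agents decays with distance.

Qu and Li [1] developed this approach for one-directional trees. Their Locality-based Local Policy Search (LLPS) keeps $k$ ancestors of each agent and loses $O(\rho^k)$ reward per agent under the fast decaying property. Their proof of the property covers a set of parameters of measure zero. Later criteria [2], [3] bound one-step influences and multiply them along paths. These do not explain the simulations in [1] either: on random instances the products grow exponentially (Section V-A). This leads to our question: *can fast decay be proved when many links are strong, and does it hold for a typical instance under every policy?*

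**Our Contributions.** We answer both parts affirmatively.

- Theorems 3 and 4 replace the agent-by-agent Dobrushin condition with a condition on averages along paths. On trees it strictly contains that condition.
- Theorem 5 proves the conjecture of [1] for the random model tested there. It removes the decay assumption from the guarantee of LLPS on that model, and gives exact optimality for random state-action rewards.
- Corollary 6 shows that one link of strength $O(\ell^{-1/2})$ in every $\ell$ forces decay. Products of one-step influences can require strength $e^{-\Omega(\ell)}$. Proposition 7 shows that our exponent is sharp.
- Corollary 8 shows that randomizing any positive fraction of the agents forces decay in any binary instance whose agents forget their own states at a uniform rate.

We do not prove decay for every instance with positive transition probabilities, and we do not compute the constants in Theorems 4 and 5.

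### A. Related Work

**Locality in Networked MDPs.** For average rewards, Qu, Lin, Wierman and Li [2] prove decay of $Q$-functions when the one-step influences on each agent sum to at most a constant below one. Recent learning results [4] quote the same Dobrushin condition. Chakraborty, Rege, Monteleoni and Chen [3] weaken it to a spectral condition on a policy-dependent influence matrix $H$, and bound influences by $\sum_t H^t$. These works allow general graphs. On a tree, $H$ is triangular, so its spectral radius alone gives no bound uniform in $n$.

**Information Percolation.** Evans and Schulman [5] and Polyanskiy and Wu [6] bound information flow in a Bayesian network by path counts and site percolation. Our Lemma 9 adapts the induction in [6, Thm. 5] so that a node may reveal a random subset of its inputs. It also uses Kuulasmaa's comparison by hitting probabilities [7] and disagreement percolation [8].

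**Edge Processes and Cellular Automata.** Tracking the two edges of an oriented cluster is classical [9]. Edge processes also appear in Liggett's work on contact processes in random environments [10]. Casse [11] uses boundary random walks for homogeneous binary probabilistic cellular automata. We apply this idea to an inhomogeneous information cluster that dominates all policies at once. Ergodicity of all positive-rate binary two-neighbor systems is stated as open in [11] and, in continuous time, in [12].

## II. Problem Formulation

We use the model of [1], with finite state and action sets. Each state set has at least two elements. An instance is *binary* if all these sets equal $\{0,1\}$.

**Dependence Graph.** The agents form a rooted tree of maximum degree $d$. The $k$-hop parent of $i$ is its ancestor at distance $k$.

**Transition Probabilities.** Agents update simultaneously and independently given the present. If agent $i$ has state $x$, its parent has state $y$, and it takes action $a$, then its next state has law $P_i(\cdot\mid x,y,a)$. The root has no argument $y$.

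**Local Policy.** A local policy $\zeta=(\zeta_i)$ sets $a_i=\zeta_i(s_i)$. It gives agent $i$ the kernel $K_i(\cdot\mid x,y)=P_i(\cdot\mid x,y,\zeta_i(x))$.

**Stationary Distribution.** We assume that every chain considered has a unique stationary distribution. Its marginal at $i$ is $\pi_i(\zeta)$. A kernel is *$\delta$-forgetful* if $K(\cdot\mid x,y)\ge\delta\,\nu_y(\cdot)$ for some probability vectors $\nu_y$. If every kernel is forgetful with some $\delta>0$, uniqueness is automatic, because two copies can be made to coalesce agent by agent from the root. This covers all instances in Section V.

**Reward Maximization.** Rewards $r_i(s_i,a_i)$ satisfy $|r_i|\le\bar r$. The goal is to maximize
$$R(\zeta)=\sum_{i=1}^n\mathbb E_{x\sim\pi_i(\zeta)}\,r_i(x,\zeta_i(x)).$$

**Notation Conventions.** The *self-influence* of a kernel is the largest total variation distance caused by changing $x$ alone. Its *parent influence* is defined likewise with $y$. Mutual information $I$ is measured in nats.

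## III. Locality-based Local Policy Search

**Overview.** This section recalls the reduction in [1] from optimization to a truncation error.

### A. Approximated Reward and Approximation Error

The truncated model at $i$ keeps the path from $i$ to its $k$-hop parent. The state of that ancestor is redrawn uniformly at every step. Let $\hat\pi_i^k(\zeta)$ be the stationary marginal at $i$, and put
$$\varepsilon_i^k(\zeta)=\|\pi_i(\zeta)-\hat\pi_i^k(\zeta)\|_1,\qquad \varepsilon_i^k=\max_\zeta\varepsilon_i^k(\zeta).$$
If $i$ has no $k$-hop parent, nothing is truncated and the error is zero. The approximated reward $\hat R^k$ is $R$ with each $\pi_i$ replaced by $\hat\pi_i^k$.

**Definition 1** ([1]). An instance is *$(C,\rho)$-fast decaying* if $\varepsilon_i^k\le C\rho^k$ for all $i$ and $k$.

### B. Optimizing the Approximated Reward

LLPS computes a maximizer $\zeta^k$ of $\hat R^k$ by dynamic programming on the tree. On binary instances it uses $O(n4^k(8^k+d))$ arithmetic operations [1, Prop. 4].

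**Proposition 1.** We have $\max_\zeta R(\zeta)-R(\zeta^k)\le2\bar r\sum_i\varepsilon_i^k$.

*Proof.* Every policy satisfies $|R-\hat R^k|\le\bar r\sum_i\varepsilon_i^k$. Apply this to an optimal policy and to $\zeta^k$. ∎

## IV. Fast Decaying Property

We describe how often an update needs to read each of its two inputs. A *triple* is a vector $(\alpha,\beta,\gamma)$ with
$$0\le\alpha<1,\qquad\beta>0,\qquad\max(\alpha,\beta)\le\gamma\le\min(1,\alpha+\beta).$$
It determines the law of a random subset of $\{\text{self},\text{parent}\}$. The subset contains "self" with probability $\alpha$, contains "parent" with probability $\beta$, and is nonempty with probability $\gamma$.

**Definition 2.** A triple is a *coupling certificate* for $K$ if $\alpha$ bounds the self-influence, $\beta$ bounds the parent influence, and $\gamma=\min(1,\alpha+\beta)$.

It is an *information certificate* for $K$ if there is a random subset $Q$, with the three probabilities above at most $\alpha,\beta,\gamma$, such that
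$$I(U;X')\le\sum_J\mathbb P(Q=J)\,I\big(U;(X,Y)_J\big).\tag{1}$$
This must hold for all finitely valued $(U,X,Y)$, where $X'$ has conditional law $K(\cdot\mid X,Y)$ given $(U,X,Y)$. The vector $(X,Y)_J$ keeps the inputs named in $J$.

The *memory* $\tau$, *resistance* $\omega$ and *drift* $D$ of a triple are
$$\tau=\frac1{1-\alpha},\qquad\omega=\frac1\beta,\qquad D=1+h(\tau-1+\omega)-2\omega,\quad\text{where }h=\frac{\beta}{1+\beta-\gamma}.$$
The constraints on $\gamma$ give
$$h\le1,\qquad h\omega\le\tau,\qquad\text{and hence}\quad D\le2(\tau-\omega).\tag{2}$$

The next lemma, proved in Appendix A, supplies certificates. Part (b) shows that resistance grows as the inverse *square* of the parent influence.

**Lemma 2.** The following are information certificates.

(a) $(1-\delta,1,1)$, if $K$ is $\delta$-forgetful.

(b) $\alpha=1-\delta$, $\beta=\min(1,4\lambda^2/\delta)$, $\gamma=\max(\alpha,\beta)$, if all entries of $K$ are at least $\delta>0$ and its parent influence is at most $\lambda>0$.

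(c) $\eta\cdot(A,B,\min(1,A+B))$, provided this is a triple, if all states are binary and
$$K(1\mid x,y)=p_-+(p_+-p_-)f(x,y),\qquad\eta=\Big(\sqrt{p_+(1-p_-)}-\sqrt{p_-(1-p_+)}\Big)^2.$$
Here $0\le p_-<p_+\le1$ and $0\le f\le1$. The numbers $A,B\le1$ bound $|f(0,y)-f(1,y)|$ and $|f(x,0)-f(x,1)|$, respectively.

We now state the two general results.

**Theorem 3.** Fix a policy $\zeta$ and certificates, all of one kind, for the non-root agents. Suppose $i$ has a $k$-hop parent. Number the path from $i$ upward as $1,\dots,k+1$. Then, for $m\le k$ and $0\le x<1/\max_{j\le m}\tau_j$,
$$\varepsilon_i^k(\zeta)\le3\prod_{j=1}^m\big[(1-x\tau_j)(1+x\omega_j)\big]^{-1/2}.\tag{3}$$
In particular, suppose all $\tau_j\le\bar\tau$, and for some $\kappa>0$ every $\ell$ consecutive non-root agents on a directed path satisfy
$$\sum_j\omega_j\ge(1+\kappa)\sum_j\tau_j.\tag{4}$$
Then
$$\varepsilon_i^k(\zeta)\le3\Big(1+\frac{\kappa^2}{4(1+\kappa)\bar\tau}\Big)^{-\lfloor k/\ell\rfloor/2}.$$

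**Theorem 4.** Consider a random instance on a fixed tree. Suppose each non-root agent has a certificate valid for all its local policies. Suppose the certificates are of one kind and i.i.d., with $\mathbb E\tau<\infty$ and $-\infty\le\mathbb ED<0$. Then
$$\mathbb E\,\varepsilon_i^k\le C\rho^k\quad\text{for all }i,k,$$
where $C<\infty$ and $\rho<1$ depend only on the law of the certificates. By (2), the moment conditions hold whenever $\mathbb E\tau<\mathbb E\omega\le\infty$.

The Dobrushin condition of [2] gives coupling certificates with $\alpha+\beta\le\rho_0<1$. Then $\omega\ge\tau/\rho_0$ and $\tau\le1/(1-\rho_0)$, so Theorem 3 applies with $\ell=1$.

The equalities in [1, Lemma 5] make $K(1\mid x,y)$ affine, so its two influences sum to its range. Those instances are therefore covered when their probabilities stay away from $0$ and $1$. That lemma also uses sign cancellations to reach some boundary cases, which we do not recover.

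One cannot take $\kappa=0$ in (4). If every agent copies its parent, then $\tau=\omega=1$, and a bias at the root never decays.

### A. Proof of Theorem 3

Consider sites $(j,u)$ with $j\ge1$ and $u\in\mathbb Z$. Site $(j,u)$ represents agent $j$ at time $1-j-u$. Each site in row $j\le k$ independently draws a subset with the law given by that agent's triple. "Self" opens an edge to $(j,u+1)$, and "parent" opens an edge to $(j+1,u)$.

Put $Z_0=\{0\}$. Let $Z_m$ be the set of $u$ such that $(m,u)$ is reachable from $(1,0)$ and has an open parent edge. The probability $\theta_m=\mathbb P(Z_m\ne\emptyset)$ is nonincreasing in $m$. Lemma 9 in Appendix B shows that
$$\varepsilon_i^k(\zeta)\le3\sqrt{\theta_k}.\tag{5}$$

*Step 1: two random walks enclose the cluster.* Set $e_0^-=e_0^+=0$. In row $m$, define:

- $e_m^-$ as the first position $\ge e_{m-1}^-$ with a parent edge;
- $b_m$ as the first position $\ge e_{m-1}^+$ without a self edge;
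- $e_m^+$ as the last position $\le b_m$ with a parent edge.

A path entering row $m$ in $[e_{m-1}^-,e_{m-1}^+]$ cannot pass $b_m$. By induction, $Z_m\subseteq[e_m^-,e_m^+]$.

Let $\xi_m^\pm=e_m^\pm-e_{m-1}^\pm$. By translation invariance, each of these two increments, taken separately, is independent of the earlier rows. They need not be independent of each other. Dropping the row index, we have $\mathbb P(\xi^-=v)=\beta(1-\beta)^v$ for $v\ge0$.

For $v\ge0$, the event $\xi^+\ge v$ requires $v$ consecutive self edges starting at $e^+_{m-1}$. It also requires that the first subsequent site whose subset is not $\{\text{self}\}$ has a parent edge. The latter has probability $\beta/(\beta+1-\gamma)=h$. These conditions are also sufficient, so
$$\mathbb P(\xi^+\ge v)=h\alpha^v.$$
Given $\xi^+<0$, the variable $-\xi^+$ is geometric on $\{1,2,\dots\}$ with parameter $\beta$. Therefore
$$\mathbb E(\xi^+-\xi^-)=h(\tau-1)-(1-h)\omega-(\omega-1)=D.\tag{6}$$

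*Step 2: exponential moments.* Put $z=1+x$. Summing geometric series and using $h\omega\le\tau$ gives
$$\mathbb Ez^{-\xi^-}=\frac{1+x}{1+x\omega},$$
$$\mathbb Ez^{\xi^+}=\frac h{1-x(\tau-1)}+\frac{1-h}{1+x\omega}\le\frac{1+x\tau}{(1-x(\tau-1))(1+x\omega)}.$$
Both $1+x\tau$ and $(1+x)/(1-x(\tau-1))$ are at most $1/(1-x\tau)$. So the product of the two expectations is at most $[(1-x\tau)(1+x\omega)]^{-2}$. By the Markov and Cauchy–Schwarz inequalities,
$$\theta_k\le\mathbb P(e_m^+\ge e_m^-)\le\big(\mathbb Ez^{e_m^+}\,\mathbb Ez^{-e_m^-}\big)^{1/2}\le\prod_{j\le m}\frac1{(1-x\tau_j)(1+x\omega_j)}.$$
With (5), this proves (3).

*Step 3: windows.* Take $x=\kappa/(2(1+\kappa)\ell\bar\tau)$. In a window of $\ell$ agents, $T=\sum\tau_j$ lies in $[\ell,\ell\bar\tau]$. Hence
$$\prod_j(1-x\tau_j)(1+x\omega_j)\ge(1-xT)\big(1+(1+\kappa)xT\big)\ge1+\frac{\kappa xT}2\ge1+\frac{\kappa^2}{4(1+\kappa)\bar\tau}.$$
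Apply (3) with $m=\ell\lfloor k/\ell\rfloor$. ∎

### B. Proof of Theorem 4

The memories may have heavy tails, so exponential moments are unavailable. We use the expected cluster size instead.

*Step 1: reduction to bounded resistance.* For $0<c<1$, replace $\beta$ by $\beta'=\max(\beta,c)$ and $\gamma$ by $\min(1,\gamma+\beta'-\beta)$. This gives a certificate of the same kind. Its drift is at most $2\tau$, and equals $D$ once $c<\beta$. By the reverse Fatou lemma, its mean drift is negative for small $c$. We may thus assume that $\omega$ is bounded.

*Step 2: the expected size tends to zero.* Extend the rows to an infinite i.i.d. sequence. Expectations now include the triples. Let $\mathcal F_m$ be generated by the triples and edges of the first $m$ rows, and put $\xi_m=\xi_m^+-\xi_m^-$.

Each of $\xi_m^\pm$ has a fixed integrable law and is independent of $\mathcal F_{m-1}$. By (6),
$$\mathbb E[\xi_m\mid\mathcal F_{m-1}]=\mathbb ED=:-2\mu<0.$$
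Writing $(\cdot)_+$ for the positive part, we have
$$(-\xi_m-M)_+\le(|\xi_m^+|-M/2)_++(|\xi_m^-|-M/2)_+.$$
So for a large constant $M$, the variable $\max(\xi_m,-M)$ has conditional mean at most $-\mu$.

Let $\sigma$ be the first $m$ with $e_m^+<e_m^-$. Before $\sigma$ the partial sums of $\xi_j$ are nonnegative. Hence $\sum_{j\le\sigma\wedge m}\max(\xi_j,-M)\ge-M$. Taking expectations and letting $m\to\infty$ gives $\mathbb E\sigma\le M/\mu$.

The conditional means of $|\xi_j|$ are bounded by a constant, so $V=1+\sum_{j\le\sigma}|\xi_j|$ is integrable. The cluster is empty from row $\sigma$ on, so $|Z_m|\le V\mathbf 1\{\sigma>m\}$. Dominated convergence gives $\mathbb E|Z_m|\to0$.

*Step 3: iteration.* Choose $m$ with $\mathbb E|Z_m|\le1/4$. The set $Z_{j+m}$ is the union of the sets reached from the individual points of $Z_j$. Later rows are independent of $\mathcal F_j$ and translation invariant. Thus $\mathbb E|Z_{j+m}|\le\mathbb E|Z_j|\,\mathbb E|Z_m|$, and $\mathbb E\theta_k\le4^{-\lfloor k/m\rfloor}$.

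The same $\theta_k$ serves every policy in (5). Jensen's inequality gives $\mathbb E\varepsilon_i^k\le3\cdot2^{-\lfloor k/m\rfloor}$. ∎

## V. Case Studies

### A. Uniformly Random Instances

In the *uniform model* of [1], the instance is binary and all probabilities $P_i(1\mid x,y,a)$ are independent and uniform on $[0,1]$.

**Theorem 5.** There are absolute constants $C<\infty$ and $\rho<1$ such that the following hold in the uniform model on every tree. Let $\epsilon,p\in(0,1/2)$.

(a) For all $i$ and $k$,
$$\mathbb E\max_\zeta\|\pi_i(\zeta)-\hat\pi_i^k(\zeta)\|_1\le C\rho^k.$$

(b) Let the rewards be arbitrary with $\bar r\le1$. For a suitable $k=O(\log(n/(\epsilon p)))$, LLPS achieves $R(\zeta^k)\ge\max_\zeta R(\zeta)-\epsilon$ with probability at least $1-p$. Its running time is polynomial in $n$, $1/\epsilon$ and $1/p$.

(c) Let the rewards $r_i(x,a)$ be independent, uniform on $[0,1]$, and independent of the transitions. For a suitable $k=O(\log(n/p))$, LLPS returns the exactly optimal local policy with probability at least $1-p$. Its running time is polynomial in $n$ and $1/p$.

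*Proof.* (a) Appendix C constructs, from the eight parameters of an agent, an information certificate valid for all four of its policies. It satisfies $\mathbb E\tau\le5$ and $\mathbb ED<-1/10$. Apply Theorem 4.

(b) By Proposition 1 and Markov's inequality, the failure probability is at most $2nC\rho^k/\epsilon$.

(c) We use the isolation argument of [13]. Put $t=p/(48n)$. With probability at least $1-p/3$, all transition parameters lie in $[t,1-t]$. Every state of every agent then has stationary probability at least $t$ under every policy.

Fix such transitions. For each pair $(i,x)$, let
$$G_{i,x}=\max_{\zeta:\,\zeta_i(x)=1}R(\zeta)-\max_{\zeta:\,\zeta_i(x)=0}R(\zeta).$$
As a function of $r_i(x,1)$, the first term increases with slope at least $t$, and the second is constant. Hence $\mathbb P(|G_{i,x}|\le\epsilon)\le2\epsilon/t$.

Take $\epsilon=pt/(12n)$. Except with probability $p/3$, all $2n$ of these gaps exceed $\epsilon$ in absolute value. Then the optimum is unique, and every other policy loses more than $\epsilon$. Apply (b) with failure probability $p/3$. ∎

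We prove exact optimality only for state-action rewards. For the state-only rewards simulated in [1], our guarantee is (b).

Applying Markov's inequality to $\sum_{i,k}\rho^{-k/2}\varepsilon_i^k$ shows that the instance is $(O(n/p),\sqrt\rho)$-fast decaying with probability at least $1-p$. Some dependence on $n$ is necessary in this worst-agent statement. For fixed $k$, a long line is likely to contain an agent that is almost always in state $1$, followed by $k$ agents that almost copy their parents. The error there is close to $1$.

The influence matrix $H$ of [3] cannot give (a). Let $\Delta$ be the distance between two independent uniforms. For every policy, the parent entry in row $j$ of $H$ is at least a maximum $\lambda_j$ of four independent copies of $\Delta$. The diagonal entry is at least a maximum $a_j$ of two independent copies. The entry of $\sum_tH^t$ at distance $k$ is thus at least $\prod_{j\le k}\lambda_j/(1-a_j)$. From $\mathbb P(\Delta\le u)=2u-u^2$ one obtains
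$$\mathbb E\log\frac{\lambda_j}{1-a_j}=-\frac{163}{280}+\frac34>0.$$
By the law of large numbers, this entry grows exponentially in $k$.

### B. Sparse Weak Links

**Corollary 6.** Suppose that under every policy all agents are $\delta$-forgetful. Suppose also that every $\ell$ consecutive non-root agents on a directed path include one whose kernel has entries at least $\delta$ and parent influence at most $\delta/(3\sqrt\ell)$. Then
$$\varepsilon_i^k\le3\,(64/75)^{\lfloor k/\ell\rfloor/2}.$$

*Proof.* Lemma 2(a,b) gives $\tau_j=1/\delta$ for all $j$, and $\omega_j\ge9\ell/(4\delta)$ for one agent per window. Take $x=\delta/(4\ell)$ in (3). In each window, $\prod(1-x\tau_j)(1+x\omega_j)\ge\frac34\cdot\frac{25}{16}=\frac{75}{64}$. ∎

So influence dies out over $O(\ell)$ hops, whatever the sizes of the state sets. With weak links of strength $\ell^{-1/2+c}$, it can instead persist for $\exp(\Omega(\ell^{2c}))$ hops.

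**Proposition 7.** Let $\ell\ge2$, $0<\lambda\le1/2$ and $n=m\ell\le\frac14e^{\lambda^2\ell/16}$. There is a line of $n$ agents, all $\frac14$-forgetful, in which every $\ell$-th agent has entries at least $\frac14$ and parent influence at most $\lambda$, and $\varepsilon_n^k\ge1/2$ for all $1\le k<n$.

*Proof.* Actions play no role. Use $m$ blocks, each consisting of a *gate* followed by $\ell-1$ *recorders*. Recorder states are nonempty $\pm1$ words of length at most $\ell$. Gate states are one-letter words.

A gate takes the majority letter of its parent's word, breaking ties fairly, and multiplies it by an independent noise sign of mean $\lambda$. The root gate uses $+1$ in place of the majority. A recorder copies its parent's word with probability $1/2$. Otherwise it appends the parent's last letter to its own word and keeps the last $\ell$ letters.

In stationarity, the $j$-th recorder at time $t$ holds consecutive outputs of its gate, ending at time $t-j$. The last recorder's word has length $\min(\ell,1+G_1+\dots+G_{\ell-1})$. Here the $G_j$ count appends since a copy. They are independent of each other and of the noise, and $\mathbb P(G_j\ge1)=1/2$.

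Call a block and a time *bad* if the noise signs covered by that block's last word have nonpositive sum. By Hoeffding's inequality, the word is shorter than $\ell/4$ with probability at most $e^{-\ell/8}$. A second application bounds the probability of being bad by $2e^{-\lambda^2\ell/8}$.

A block's last word at time $t$ uses the preceding block's words only at times in $(t-2\ell,t]$. Suppose no block is bad during $(-2m\ell,0]$. By induction over blocks, agent $n$ then has a strictly positive majority at time $0$. This has probability at least $1-4m^2\ell e^{-\lambda^2\ell/8}\ge3/4$.

Every truncated model is symmetric under sign reversal. It gives a strictly positive majority with probability at most $1/2$. ∎

### C. Sparse Random Agents

**Corollary 8.** Take any binary instance whose agents are $\delta$-forgetful under every policy. Independently with probability $p>0$, give each non-root agent a new, action-independent kernel with four independent uniform parameters. Then $\mathbb E\varepsilon_i^k\le C\rho^k$, where $C$ and $\rho<1$ depend only on $\delta$ and $p$.

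*Proof.* Give unchanged agents the certificate $(1-\delta,1,1)$. For a new kernel with all parameters in $[1/4,3/4]$, use Lemma 2(b). This gives $\tau=4$ and $\omega\ge1/(16\lambda^2)$, where $\lambda$ is the parent influence. Any other new kernel is $(1-\alpha)$-forgetful, where $\alpha$ is its self-influence, and we use $(\alpha,1,1)$.

Since $\mathbb E(1-\alpha)^{-1}\le2\,\mathbb E(1-\Delta)^{-1}=4$, we have $\mathbb E\tau<\infty$. The part of $[1/4,3/4]^4$ where $\lambda\le u$ has volume of order $u^2$ as $u\to0$. Hence $\mathbb E\omega=\infty$, and Theorem 4 applies. ∎

## VI. Conclusion

On a one-directional tree, fast decay follows when resistance outweighs memory on average. This proves the conjecture of Qu and Li for uniformly random instances, and gives LLPS polynomial-time guarantees there with no decay assumption. We have not settled decay for all uniformly positive binary instances, or exact optimality with state-only random rewards.

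## Appendix

### A. Proof of Lemma 2

We use the following result, which goes back to Ahlswede and Gács; see [6, Thm. 3, (9) and (17)]. If $U\to X\to X'$ is a Markov chain and $W$ is the finite channel from $X$ to $X'$, then
$$I(U;X')\le\eta(W)\,I(U;X).\tag{7}$$
Here $\eta(W)$ is the supremum, over input laws, of the squared maximal correlation between input and output. We also use that mutual information is convex in the channel.

(a) The kernel is a mixture with weight $\delta$ on a kernel that reads only $y$. Take $Q=\{\text{parent}\}$ with probability $\delta$, and the full set otherwise.

(b) Write $K=\delta\,\mathrm{Unif}+(1-\delta)\tilde K$. The entries of $\tilde K$ are at least $\tilde\delta=\delta/(2(1-\delta))$. Its parent influence is at most $\tilde\lambda=\lambda/(1-\delta)$.

Fix $x$ and a law for $y$, and let $\nu$ be the output law of $\tilde K$. By Cauchy–Schwarz, the squared maximal correlation is at most
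$$\max_y\sum_v\frac{(\tilde K(v\mid x,y)-\nu(v))^2}{\nu(v)}\le\frac{2\tilde\lambda^2}{\tilde\delta}=\frac{4\lambda^2}{\delta(1-\delta)}.$$
Let $\tilde\eta$ be the minimum of this bound and $1$. Applying (7) conditionally on $X$, the output $\tilde X$ of $\tilde K$ satisfies
$$I(U;\tilde X)\le I(U;X)+\tilde\eta\,I(U;Y\mid X)=(1-\tilde\eta)I(U;X)+\tilde\eta\,I(U;X,Y).$$
Convexity gives $I(U;X')\le(1-\delta)I(U;\tilde X)$. This is (1) with the stated bounds.

(c) Encode the inputs as $\pm1$ and write $f=f_0+f_1x+f_2y+f_3xy$. Flipping inputs and replacing $f$ by $1-f$ can produce every sign pattern of $(f_1,f_2,f_3)$. So assume all three are nonnegative, with minimum $c$. Then
$$f=\min f+4c\,\mathbf 1_{x=y=1}+2(f_1-c)\mathbf 1_{x=1}+2(f_2-c)\mathbf 1_{y=1}+2(f_3-c)\mathbf 1_{xy=1}.$$
Indeed, the nonconstant coefficients agree. One of the last three weights is zero, so the indicators that remain have a common zero, which identifies the constant.

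All the indicators equal $1$ at $(1,1)$, so their weights sum to $\max f-\min f$. Give the constant functions $1$ and $0$ the weights $\min f$ and $1-\max f$. This writes $f=\mathbb EF$ for a random Boolean function $F$. It depends on $x$ with probability $2(f_1+f_3)\le A$, and on $y$ with probability $2(f_2+f_3)\le B$. The symmetries used above preserve this conclusion.

The kernel $K$ applies $F$ and then the binary channel with success probabilities $p_-$ and $p_+$. For an input of mean $w$, the squared correlation of that channel is $w(1-w)(p_+-p_-)^2/(q(1-q))$, where $q=(1-w)p_-+wp_+$. Cauchy–Schwarz gives
$$q(1-q)\ge w(1-w)\Big(\sqrt{p_+(1-p_-)}+\sqrt{p_-(1-p_+)}\Big)^2,$$
so the squared correlation is at most $\eta$. Let $Q$ be the set of inputs on which $F$ depends with probability $\eta$, and let it be empty otherwise. Then (7) and convexity give (1). ∎

### B. The Percolation Bound

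**Lemma 9.** Inequality (5) holds for either kind of certificate.

*Proof.* Run the true and truncated models in stationarity during $[-T,0]$. The *sources* are the sites of agent $k+1$ at all these times, and the sites of agents $1,\dots,k$ at time $-T$. Agents $1,\dots,k$ do not affect agent $k+1$. So, given the sources, both models generate the remaining states successively from the same kernels.

Call a site *connected* if it is a source or has an open path to one. Let $\phi(S)$ be the probability that $S$ contains a connected site. Since all $\alpha_j<1$, the cluster of $(1,0)$ in the first $k$ rows is almost surely finite. Hence
$$\limsup_{T\to\infty}\phi(\{(1,0)\})\le\theta_k.$$

*Coupling certificates.* Couple the sources arbitrarily and each later update maximally. A site disagrees with conditional probability at most $0$, $\alpha_j$, $\beta_j$ or $\gamma_j$, according as neither input, only its own state, only the parent, or both disagree.

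These are exactly the probabilities that the site is connected, given which of its inputs are connected. They increase with that set of inputs. By induction in time, the connected sites stochastically dominate the disagreements. So $\varepsilon_i^k(\zeta)\le2\theta_k\le3\sqrt{\theta_k}$.

*Information certificates.* Let a fair bit $U$ select one of the two models. We claim that $I(U;s_S)\le\phi(S)\log2$ for every set $S$ of sites. This is clear if $S$ is empty or contains a source.

Order the sites with the sources first and the others by time. We induct on the last site $v$ of $S$. Put $S'=S\setminus\{v\}$, and identify subsets $J$ with sets of input sites of $v$. Apply (1) conditionally on $s_{S'}$ and add $I(U;s_{S'})$. With the induction hypothesis, this gives
$$I(U;s_S)\le\sum_J\mathbb P(Q=J)\,I(U;s_{S'\cup J})\le\log2\sum_J\mathbb P(Q=J)\,\phi(S'\cup J).$$

Condition on the edges of all sites before $v$. This determines which sites of $S'$ and which inputs of $v$ are connected. An independent copy of $Q$ meets any fixed set of inputs with probability at most that of the percolation subset at $v$. So the last sum is at most $\phi(S)$, proving the claim.

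Pinsker's inequality gives $I(U;s_{(1,0)})\ge\varepsilon_i^k(\zeta)^2/8$. Let $T\to\infty$ and use $8\log2<9$. ∎

### C. The Drift in the Uniform Model

Let $p_-$ and $p_+$ be the smallest and largest of an agent's eight parameters. Put $s=p_-$, $t=1-p_+$ and $L=1-s-t$. Normalize the parameters as $f(x,y,a)=(P(1\mid x,y,a)-s)/L$, and set
$$A=\max_{y,a,a'}|f(0,y,a)-f(1,y,a')|,\qquad B=\max_{x,a}|f(x,0,a)-f(x,1,a)|.$$
By Lemma 2(c), $\eta\cdot(A,B,\min(1,A+B))$ is almost surely a certificate for all four policies.

The pair $(s,t)$ has density $56L^6$ on the simplex. The array $f$ has a $0$ and a $1$ in uniformly random positions, and six independent uniform entries. It is independent of $(s,t)$. In particular, $(A,B)$ is independent of $\eta$.

Since $\gamma\le\eta$,
$$D\le1+\frac{\eta B}{1-\eta+\eta B}\cdot\frac{\eta A}{1-\eta A}+\frac1{1-\eta+\eta B}-\frac2{\eta B}.$$
The first fraction is at most $\eta$. By convexity, $1/(1-\eta+\eta B)\le1-\eta+\eta/B$. Thus
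$$D\le2-\eta\Big(2-\frac1B\Big)+\frac\eta{1-\eta A}-\frac2{\eta B}.\tag{8}$$

*Step 1: $\mathbb EB^{-1}=51/35$.* The variable $LB$ has distribution function $(2u-u^2)^4$. Hence
$$\mathbb E(LB)^{-1}=1+\int_0^1u^2(2-u)^4\,du=\frac{68}{35}.$$
Also $L\sim\mathrm{Beta}(7,2)$, so $\mathbb EL^{-1}=4/3$. Divide, using independence.

*Step 2: $\mathbb E\eta^{-1}>1.728$.* Since $(1-s)(1-t)=L+st$,
$$\frac1\eta=\frac{(\sqrt{L+st}+\sqrt{st})^2}{L^2}\ge\frac1L+\frac{2st}{L^2}+\frac{2\sqrt{st}}{L^{3/2}}.$$
By the Dirichlet integral, the right side has mean $\frac43+\frac1{15}+\frac{224\pi}{2145}>1.728$.

*Step 3: $\mathbb E\eta\ge28/45$ and $\mathbb E(1-\eta)^{-1}<5$.* Write $s=\sin^2\varphi$ and $t=\sin^2\psi$, with $\varphi,\psi\in[0,\pi/2]$. Then $\sqrt\eta=\cos(\varphi+\psi)$ and $L=\cos(\varphi+\psi)\cos(\varphi-\psi)\le\sqrt\eta$. So $\mathbb E\eta\ge\mathbb EL^2=28/45$. Moreover,
$$1-\eta=4\sin^2\tfrac{\varphi+\psi}2\,\cos^2\tfrac{\varphi+\psi}2\ge(\sqrt s+\sqrt t)^2\,\frac{1+L}2.$$
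The ratio $s/(s+t)$ is uniform and independent of $L$, and $\int_0^1(\sqrt u+\sqrt{1-u})^{-2}du=\pi/2-1$. Using $1/(1+L)\le1-L/2$, we get
$$\mathbb E\frac1{1-\eta}\le\Big(\frac\pi2-1\Big)\,\mathbb E\Big[\frac1{1-L}+\frac1{1+L}\Big]\le\Big(\frac\pi2-1\Big)\Big(8+\frac{11}{18}\Big)<5.$$
In particular, $\mathbb E\tau\le5$.

*Step 4: $\mathbb E[\eta/(1-\eta A)]<3.243$.* Put $w=\eta/(1-\eta)$, so that $\mathbb Ew\le4$. The quantity $\eta/(1-\eta A)=w/(1+w(1-A))$ is increasing and concave in $w$. By Jensen's inequality, its mean is at most $\mathbb E[4/(1+4(1-A))]$.

The eight pairs in the definition of $A$ form two 4-cycles on the eight entries. The entries $0$ and $1$ are adjacent with probability $8/28=2/7$. Otherwise, four pairs join an extreme entry to a uniform one, and four pairs join two uniform entries. In that case a union bound gives
$$\mathbb P(1-A<u)\le4u+4u^2\le5u\qquad(0\le u\le1/5),$$
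so $1-A$ stochastically dominates a uniform variable on $[0,1/5]$. Therefore
$$\mathbb E\frac\eta{1-\eta A}\le\frac27\cdot4+\frac57\cdot5\log\frac95<3.243.$$

Substituting the four steps into (8) gives
$$\mathbb ED\le2-\frac{28}{45}\cdot\frac{19}{35}+3.243-2\cdot\frac{51}{35}\cdot1.728<-\frac1{10}.\qquad∎$$
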